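# THE COST OF EXTRA DIMENSIONS IN ESTIMATING RATIOS OF NORMALIZING CONSTANTS WITH GIBBS KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Shao (1997) showed that the ratio of the normalizing constants of $\pi_1(\theta)$ and $\pi_2(\theta,\psi)$ can be estimated from $n$ draws with relative mean-square error $A/n$ if $\pi_2(\psi|\theta)$ is known. Here $A$ is the chi-square divergence between the two distributions of $\theta$. We ask how much of this accuracy survives when $\psi$ has at least two coordinates and every exact draw, density evaluation, one-dimensional integral and Gibbs transition density counts as one operation. For $N$ operations and divergence at most $A\le1$, we find the minimax relative mean-square error, up to logarithmic factors, over two classes. If the Gibbs operator for $\psi$ has singular values with a given stretched-exponential decay, it is $\sqrt A/N+N^{-2}$. If the operator satisfies a Nash-type inequality with exponent $\beta\in(0,1)$, it is $A^{(1-\beta)/(1+\beta)}/N+N^{-(1+\beta)/(2\beta)}$. The lower bounds hold for all adaptive algorithms. The upper bounds are attained by unbiased estimators that reweight Gibbs transition densities.

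*Key words and phrases:* Bayes factor, Gibbs stopper, importance sampling, minimax lower bound, query complexity, singular values.

## 1. Introduction

Suppose that one model has parameter $\theta\in R^k$ and a larger model has an additional parameter $\psi\in R^d$. Write the posterior densities as $\pi_1(\theta)=p_1(\theta)/c_1$ and $\pi_2(\theta,\psi)=p_2(\theta,\psi)/c_2$, where each $p_i$ is likelihood times prior. The Bayes factor is $r=c_1/c_2$, and an estimator is judged by $RE^2(\hat r)=E(\hat r-r)^2/r^2$. Put
$$c(\theta)=\int p_2(\theta,\psi)\,d\psi,\qquad \pi_{21}(\theta)=\frac{c(\theta)}{c_2},\qquad A_0=\int\frac{\pi_1^2(\theta)}{\pi_{21}(\theta)}\,d\theta-1 .$$

Chen and Shao (1997) matched the dimensions by multiplying $p_1$ by a weight $w(\psi|\theta)$. They proved that $\pi_2(\psi|\theta)$ is the best weight for importance, bridge and ratio importance sampling. With this weight, importance sampling from $n$ draws has $RE^2=A_0/n$, whatever the value of $d$. Their Remark 3.4 concludes that the extra dimensions are free, provided that the optimal weight can be implemented.

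For $d=1$, one quadrature gives $c(\theta)$, so $N$ operations yield $RE^2=O(A_0/N)$. For $d>1$ they estimate the weight by an average of Gibbs transition densities, following Ritter and Tanner (1992). That estimator in general has error of order $1/N$ however small $A_0$ is; see (2.4). It is therefore natural to ask whether a better implementation could recover $A_0/N$.

We show that none can, and that the truth lies strictly between these two orders. For $d\ge2$ and $A_0\le A\le 1$, the minimax error is, up to logarithmic factors,
$$\frac{A^{1-1/\gamma}}{N}+\frac1{N^{\gamma}}. \tag{1.1}$$
Here $\gamma=2$ under Condition E of Section 2, which asks for stretched-exponential decay of the singular values of the Gibbs operator. Under Condition S, a smoothing inequality with exponent $\beta\in(0,1)$, we have $\gamma=(1+\beta)/(2\beta)$. Draws are assumed exact, and arithmetic on values already obtained is not charged.

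The closest earlier estimators average transition densities over all pairs of draws. Kong, McCullagh, Meng, Nicolae and Tan (2003) observed that this can give a standard error of order $1/n$ from $n$ draws; see also Tan (2008) and Schuster and Klebanov (2021). It takes $n^2$ evaluations, however, so accuracy $\epsilon$ still costs $\epsilon^{-2}$ operations. Under Condition E our estimator of $1/c(\theta)$ costs $\epsilon^{-1}$, up to logarithms.

Our algorithms borrow from several sources. Joseph (2012) fits an unnormalized density by a linear combination of normalized ones. Faster-than-Monte-Carlo reweighting is known for control variates (Portier and Segers (2019)) and for kernel quadrature (Bach (2017)), where Hayakawa, Oberhauser and Lyons (2022) use Carathéodory reduction. Kernel quadrature works with a known positive definite kernel. Ours is not symmetric, and its unknown scale is the quantity to be estimated.

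Among lower bounds, Block and Shetty (2026) treat draws from a fixed proposal. Micaletto (2026) treats estimators that do not use the base measure, which excludes quadrature. Ge, Lee and Lu (2020) allow adaptive evaluations of a log-concave density and its gradient. None of these covers the exact conditional integrals on which Chen and Shao's implementation relies.

Section 2 defines the operations and the two conditions. Section 3 proves the lower bounds, and Section 4 gives the algorithms. Examples follow in Section 5 and conclusions in Section 6.

## 2. Operations and Gibbs Kernels

Fix $\theta$ and abbreviate $p=p_2(\theta,\cdot)$, $c=c(\theta)$ and $\pi=p/c$. One sweep of the Gibbs sampler for $\psi$ has transition density
$$K(x,y)=\prod_{j=1}^d\pi(y_j\mid y_1,\dots,y_{j-1},x_{j+1},\dots,x_d).$$
An *operation* is one of the following, at arguments chosen by the algorithm:

- an evaluation of $p_1$, $p_2$ or $K$;
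- an exact integral of $p_2$ over one coordinate of $\psi$;
- an independent exact draw from $\pi_1$, $\pi_2$, $\pi_2(\cdot|\theta)$, $K(x,\cdot)$, or the full conditional of one coordinate of $\psi$.

Charging separately for the $d$ factors of $K$ would multiply costs by at most $2d$. Algorithms may be randomized and adaptive.

Define $M$ and $D$ by
$$M(x,y)=\frac{K(x,y)}{p(y)}=\frac{1+D(x,y)}{c}. \tag{2.1}$$
The function $M$ is computable. By stationarity, $K(x,\cdot)\ll\pi$ for $\pi$-almost every $x$, and $D$ has $\pi$-mean zero in each argument. Let $Th(x)=\int D(x,y)h(y)\pi(y)dy$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. The operator $T$ is a contraction. We consider two conditions on it, with $L\ge1$.

**Condition E** $(0<\nu\le1)$. The singular values of $T$ satisfy $\sigma_j\le L\exp(-j^\nu/L)$ for all $j\ge1$.

**Condition S** $(0<\beta<1)$. For all $h\in L^2(\pi)$, $\|Th\|_\infty\le L\|Th\|^{1-\beta}\|h\|^\beta$, and the same holds for the adjoint $T^*$.

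Condition S implies $\|D(x,\cdot)\|\le L$ almost everywhere. Thus under either condition
$$D(x,y)=\sum_j\sigma_j\phi_j(x)\chi_j(y), \tag{2.2}$$
where $(\phi_j)$ and $(\chi_j)$ are orthonormal with mean zero. Moreover $H=\sum_j\sigma_j^2$ is bounded in terms of the constants in the condition.

Fix $k\ge1$, $d\ge2$ and one of the conditions. Consider all pairs $(p_1,p_2)$ with $A_0\le A$ that satisfy the condition for $\pi_{21}$-almost every $\theta$. Let $\mathcal R(N,A)$ be the infimum, over algorithms using at most $N$ operations, of the largest $RE^2$ on this class. Set $\gamma=2$ under Condition E and $\gamma=(1+\beta)/(2\beta)$ under Condition S. Throughout, $C$ denotes positive constants that depend only on $(\nu,L)$ or $(\beta,L)$.

Suppose $V(\theta)$ is unbiased for $1/c(\theta)$, with relative variance $v(\theta)$. Given independent draws $\theta_i$ from $\pi_{21}$, the estimator $\hat r=n^{-1}\sum_{i=1}^np_1(\theta_i)V(\theta_i)$ is unbiased, and
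$$RE^2(\hat r)=\frac1n\Big\{A_0+\int\frac{\pi_1^2(\theta)}{\pi_{21}(\theta)}\,v(\theta)\,d\theta\Big\}. \tag{2.3}$$
Chen and Shao's estimator (4.7) takes $V=m^{-1}\sum_{l=1}^mM(x_l,y)$, with all points drawn independently from $\pi$. Then $v=H/m$ and $N\ge nm$, so
$$RE^2(\hat r)\ge \frac{\inf_\theta H(\theta)}{N}. \tag{2.4}$$
Averaging $M$ over an $m\times m$ array gives $v=H/m^2$ at cost at least $m^2$, and (2.4) again holds.

## 3. Lower Bounds for All Algorithms

We build difficult problems from positive functions $p(s,t)$ on $[0,1]^2$. Write $p^{(1)}(s)=\int p(s,t)dt$ and $p^{(2)}(t)=\int p(s,t)ds$. For such a function,
$$D(x,y)=\frac{c\,p(y_1,x_2)}{p^{(1)}(y_1)\,p^{(2)}(x_2)}-1. \tag{3.1}$$
A *probe* at $(s,t)$ returns $p(s,t)$, $p^{(1)}(s)$, $p^{(2)}(t)$, and possibly further specified information about $p$. We call two priors $P_0,P_1$ on $p$ a *$(b,\eta)$-pair* if the following hold.

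(i) Almost surely, $p$ satisfies the condition under consideration and $p^{(1)}\le2$. Its integral is a constant in $[1/2,2]$ under each prior, and the two constants differ by $\eta$.

(ii) A draw from either full conditional can be simulated with at most four probes on average, by a rule common to both priors.

(iii) For every adaptive strategy with at most $b$ probes, the two laws of its transcript are within $1/10$ in total variation.

We need three lemmas. The first uses the classical device of independent perturbations on disjoint cells (see Novak (1988)).

**Lemma 3.1.** *Suppose a $(b,\eta)$-pair exists, and let $n=\lceil32N/b\rceil$. If $\eta^2\le A$ or $n=1$, then $\mathcal R(N,A)\ge\eta^2/(40n)$.*

**Proof.** Let $p_1=1$ on $[0,1]^k$, and cut this cube into $n$ cells of equal volume. Independently for each cell $j$, toss a fair coin $\iota_j$ and draw a function from $P_{\iota_j}$. For $\theta$ in that cell and $\psi\in[0,1]^d$, let $p_2(\theta,\psi)$ be the value of this function at $(\psi_1,\psi_2)$. The remaining coordinates of $\psi$ are independent uniforms and do not affect $D$.

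Let $z_j$ be the integral of the $j$th function and $\bar z$ the average of the $z_j$. Then $r=1/\bar z$ and
$$A_0=\frac1n\sum_j\frac{(z_j-\bar z)^2}{z_j\bar z}\le\eta^2,$$
with $A_0=0$ if $n=1$. So the problem belongs to the class.

Every operation can be simulated with at most eight probes on average. Evaluations and integrals need at most two. A draw from $K$ needs two conditional draws. To draw from $\pi_2(\cdot|\theta)$ or $\pi_2$, propose $s$ or $(\theta,s)$ uniformly, accept with probability $p^{(1)}(s)/2$, and then draw $t$ given $s$. This takes at most four proposals on average. Hence the numbers $N_j$ of probes in the cells satisfy
$$\sum_jP(N_j>b)\le 8N/b\le n/4 .$$

Let $q_j$ be the posterior probability that $\iota_j=1$, given the random seed and all answers to probes. The best guess of $\iota_j$ has error probability $e_j=E\min(q_j,1-q_j)$. A test for cell $j$ alone can generate the other cells itself, run the simulation, and report this guess, giving up if more than $b$ probes fall in cell $j$. By (iii), $e_j+P(N_j>b)\ge9/20$. Therefore $\sum_je_j\ge n/5$.

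Each probe concerns one cell and is determined by the seed and the earlier answers. The cells thus remain independent under the posterior. We may assume $\hat r\in[1/2,2]$, in which case $(\hat r/r-1)^2\ge(\bar z-1/\hat r)^2/4$. The Bayes risk is then at least
$$\frac{\eta^2}{4n^2}\sum_jE\,q_j(1-q_j)\ge\frac{\eta^2}{8n^2}\sum_je_j\ge\frac{\eta^2}{40n}.\qquad\square$$

**Lemma 3.2.** *Under Condition E, for each $b\ge1$ there is a $(b,\eta)$-pair with $C^{-1}b^{-2}\le\eta^2\le b^{-2}$.*

**Proof.** Let $\mu=1/\lceil20b\rceil$. Under $P_0$ take $p=1$. Under $P_1$, partition $[0,1]$ into intervals of length $\mu$, choose one interval $I$ uniformly, and take $p=1+(4\mu)^{-1}1_{I\times I}$. Then $\eta=\mu/4$ and $p^{(1)}=p^{(2)}=1+1_I/4$.

By (3.1), $T=0$ under $P_0$. Under $P_1$ it has rank one, and its singular value is the correlation of $1_I(s)$ and $1_I(t)$. This equals $(1-\mu)/5<e^{-1}$, which gives (i).

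Let a probe reveal $I$ whenever $s\in I$ or $t\in I$. A single probe then determines a full conditional, which gives (ii). The transcripts agree until $I$ is hit, and this has probability at most $2b\mu\le1/10$. $\square$

Condition S limits rare components of this kind, so it requires a different construction. The difficulty is that a single exact integral could reveal $c$. We therefore impose exact constraints on all row and column sums, and show that these constraints cannot be exploited with fewer than order $m^2$ probes, where $m$ is the order of the rank.

**Lemma 3.3.** *Under Condition S, for each $b\ge1$ there is a $(b,\eta)$-pair with $C^{-1}b^{-\gamma}\le\eta^2\le b^{-\gamma}$.*

**Proof.** It suffices to treat $b=m^2/4$ for all sufficiently large even $m$, since any other $b$ can be increased to such a value by a bounded factor. Put
$$n=m^4,\qquad \delta=\tfrac13(5m)^{-(1-\beta)/(2\beta)},\qquad \eta_0=\frac{\delta}{25m}.$$

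*Construction.* Give $i\in\{1,\dots,n\}$ the *type* $[i]\in\{1,\dots,m\}$ congruent to $i$ modulo $m$. Let $\mathcal Z$ be the space of $n\times m$ matrices in which each row sums to zero and the rows of each type add up to the zero vector. Let $F,G$ be standard Gaussian elements of $\mathcal Z$. Let $\xi,\zeta$ be standard Gaussian elements of the zero-sum subspace of $R^n$. All four are independent.

Take $\omega=1$ for $P_0$ and $\omega=1+\eta_0$ for $P_1$, and define
$$u_i=\omega^{-1}+\delta\xi_i,\qquad v_j=\omega^{-1}+\delta\zeta_j,\qquad W_{ij}=\omega+\delta(F_{i,[j]}+G_{j,[i]}).$$
Partition $[0,1]$ into $n^2$ equal intervals labelled by pairs. If $s$ has label $(i,i')$ and $t$ has label $(j,j')$, set
$$p(s,t)=u_{i'}v_{j'}W_{ij}.$$
Every row and column of $W$ has mean $\omega$. Consequently
$$p^{(1)}(s)=u_{i'},\qquad p^{(2)}(t)=v_{j'},\qquad c=1/\omega .$$
A probe returns $u_{i'}$, $v_{j'}$ and $W_{ij}$. The gap $\eta=\eta_0/(1+\eta_0)$ satisfies $C^{-1}m^{-2\gamma}\le\eta^2\le m^{-2\gamma}$, as required.

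We condition both priors on the event $\mathcal G$ that:

- all entries of $\delta F,\delta G,\delta\xi,\delta\zeta$ lie in $[-1/8,1/8]$;
- all rows of $F$ and $G$ have squared length at most $2m$;
- the eigenvalues of $F^\top F/n$ and $G^\top G/n$ on the zero-sum subspace of $R^m$ lie in $[1/2,2]$.

The first two requirements hold with probability tending to one, by Gaussian and chi-square tail bounds. For the third, $F^\top F$ is Wishart of dimension $m-1$ with $n-m$ degrees of freedom. The expected squared Frobenius distance from $F^\top F/(n-m)$ to the identity is thus $m(m-1)/(n-m)\to0$. So $P(\mathcal G)\ge39/40$ for large $m$. On $\mathcal G$ we have $1/2\le p\le2$, and rejection sampling gives (ii).

*Verification of Condition S.* By (3.1), $D=(\delta/\omega)(F_{i,[j]}+G_{j,[i]})$, where $i$ and $j$ have uniform marginal distributions. On $\mathcal G$, every row and column of $D$ has $L^2$ norm at most $2\sqrt2\,\delta$. Hence $\|Th\|_\infty\le3\delta\|h\|$.

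Next, $Th$ has the form $g(j)=\alpha_{[j]}+(Gw)_j$, with $\alpha,w\in R^m$ and $\sum_l w_l=0$. The two terms are orthogonal by the definition of $\mathcal Z$. Therefore
$$\|g\|^2\ge|\alpha|^2/m+|w|^2/2,\qquad \|g\|_\infty\le|\alpha|+\sqrt{2m}\,|w|\le\sqrt{5m}\,\|g\| .$$
A weighted geometric mean of the two bounds gives
$$\|Th\|_\infty\le(3\delta)^\beta(5m)^{(1-\beta)/2}\|Th\|^{1-\beta}\|h\|^\beta=\|Th\|^{1-\beta}\|h\|^\beta .$$
The argument for $T^*$ is symmetric. This proves (i).

*Concealing the shift.* Let $Q$ be any set of at most $b$ pairs $(i,j)$. We claim that there are $F^*,G^*\in\mathcal Z$ with
$$F^*_{i,[j]}+G^*_{j,[i]}=1\ \text{ on }Q,\qquad |F^*|^2+|G^*|^2\le20b, \tag{3.2}$$
where $|\cdot|$ is the Frobenius norm.

Call a first or second index *heavy* if it occurs in that position in more than $m/2$ pairs of $Q$. At most $2b/m=m/2$ first indices are heavy. We can therefore choose $e\in\{-1,1\}^m$ with sum zero such that $e_{[i]}=1$ for every heavy $i$. For $(i,j)\in Q$, prescribe
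$$G^*_{j,[i]}=e_{[i]},\qquad F^*_{i,[j]}=1-e_{[i]} .$$
These prescriptions are consistent and give the equality in (3.2).

Complete each heavy row of $F^*$ to the zero vector, and each heavy row of $G^*$ to $e$. Any other row has at most $m/2$ prescribed entries. Put their negatives in as many free positions, and zeros elsewhere. All rows now sum to zero. A row involved in $l$ pairs has squared length at most $8l$ in $F^*$ and at most $2l$ in $G^*$. The total is at most $10b$.

Finally, in each matrix and for each type, cancel the sum of the at most $b$ rows used so far by spreading its negative equally over $b$ unused rows of that type. Such rows exist because $m^3\ge2b$. By the Cauchy–Schwarz inequality, this at most doubles the squared norm. This proves (3.2).

Similarly, a zero-sum vector in $R^n$ can equal one on any given $b$ coordinates and have squared length at most $2b$. Hence, for any sequence of $b$ probes, changing $\omega$ has the same effect on the answers as translating $(F,G,\xi,\zeta)$ by some vector $z$ with
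$$|z|^2\le24b\,\eta_0^2/\delta^2<1/100 . \tag{3.3}$$

*Adaptivity.* First omit the conditioning on $\mathcal G$, and fix the strategy's random seed. Each scalar answer is a linear functional of the standard Gaussian vector $(F,G,\xi,\zeta)$ plus a constant depending on $\omega$. Along any transcript, apply Gram–Schmidt to these functionals to obtain orthonormal vectors $f_1,f_2,\dots$, and take $z$ from (3.3).

If a functional is in the span of earlier ones, the existence of $z$ shows that its answer is the same function of the earlier answers under both priors. Every other answer is conditionally normal, with the same variance under both priors and standardized mean difference $\langle f_l,z\rangle$. On every transcript, $\sum_l\langle f_l,z\rangle^2\le|z|^2<1/100$.

The chain rule now bounds the Kullback–Leibler divergence by $1/200$, and Pinsker's inequality bounds the total variation by $1/20$. Conditioning both priors on $\mathcal G$ adds at most $2/40$. This proves (iii). $\square$

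**Theorem 3.1.** *Under either condition, for all $k\ge1$, $d\ge2$, $N\ge1$ and $0\le A\le1$,*
$$\mathcal R(N,A)\ge C^{-1}\Big(\frac{A^{1-1/\gamma}}N+\frac1{N^\gamma}\Big).$$

**Proof.** Apply Lemma 3.1 to the pair from Lemma 3.2 or 3.3. Taking $b=32N$ gives $n=1$ and $\mathcal R\ge C^{-1}N^{-\gamma}$. This suffices if $A\le N^{-\gamma}$. Otherwise take $b=A^{-1/\gamma}\in[1,N]$. Then $C^{-1}A\le\eta^2\le A$ and $n\le33N/b$, so $\mathcal R\ge C^{-1}Ab/N$. $\square$

**Remark 3.1.** The bound applies to every implementation of bridge or ratio importance sampling built from our operations. It is not caused by slow mixing. In Lemma 3.2, $\|T\|\le1/5$, and in Lemma 3.3, $\|T\|\le3\delta$ and $1/2\le p_2\le2$.

**Remark 3.2.** Since $O(A/N)$ is attainable when $d=1$, a second extra coordinate multiplies the minimax error by at least $C^{-1}A^{-1/\gamma}$. This factor is unbounded as $A\to0$.

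## 4. Algorithms That Attain the Bounds

By (2.3), it is enough to estimate $1/c$ for a fixed $\theta$. Given points $x_i$ and weights with $\sum_i a_i=1$, write
$$K_a=\sum_ia_iK(x_i,\cdot),\qquad M_a=K_a/p,\qquad D_a=cM_a-1 .$$
The function $K_a$ integrates to one for every such $a$, so it is a valid importance weight even if it takes negative values. Chen and Shao use equal $a_i$. We choose $a$ to make $M_a$ nearly constant, and treat the two conditions separately.

For Condition S the algorithm is a constrained least-squares fit. It requires neither $\beta$ nor $L$.

**Algorithm: LS**

**Step 1** Draw $x_i,y_i,z_i$, $i=1,\dots,m$, independently from $\pi$.

**Step 2** Let $\hat a$ minimize the sample variance of $M_a(y_1),\dots,M_a(y_m)$ over $\mathcal A=\{a:\sum a_i=1,\ \sum a_i^2\le2/m\}$.

**Step 3** Return $V=m^{-1}\sum_jM_{\hat a}(z_j)$.

We use the matrix Chernoff inequality (Tropp (2012), Theorem 1.1) in the following form. Let $Z$ be a sum of independent positive semidefinite matrices of dimension at most $q$, each of norm at most $\rho$. If $EZ\succeq I$, then $Z\succeq I/2$ except with probability $qe^{-1/(8\rho)}$. If $EZ\preceq I$, then $Z\preceq2I$ except with the same probability.

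**Lemma 4.1.** *Under Condition S and for $m\ge2$, Algorithm LS uses at most $7m^2$ operations, $EV=1/c$, and $\mathrm{Var}(cV)\le C(\log m)^{1/\beta}m^{-2\gamma}$.*

**Proof.** The count and unbiasedness are immediate, and $\mathrm{Var}(cV)=E\|D_{\hat a}\|^2/m$. Put
$$\kappa=24\Big(1+\frac1\beta+\frac1{1-\beta}\Big),\qquad \tau=\frac m{\kappa\log m},\qquad \lambda=(L^2/\tau)^{1/\beta}.$$
We must show that $E\|D_{\hat a}\|^2\le C\lambda$. On $\mathcal A$ we have $\sum|a_i|\le\sqrt2$, so $\|D_a\|^2\le2L^2$. We may therefore assume $\lambda<1$, and hence $1\le L^2\le\tau$.

Let $J=\{j:\sigma_j^2>\lambda\}$, and let $R$ be the part of (2.2) with $j\notin J$. Define the vectors $\Phi=(1,(\phi_j)_{j\in J})$ and $X=(1,(\chi_j)_{j\in J})$. Almost everywhere,
$$|\Phi(x)|^2,\ |X(y)|^2\le2\tau,\qquad \|R(x,\cdot)\|^2,\ \|R(\cdot,y)\|^2\le L^2\lambda^{1-\beta}=\lambda\tau. \tag{4.1}$$
Indeed, a unit vector in the span of $(\phi_j)_{j\in J}$ equals $Th$ with $\|h\|\le\lambda^{-1/2}$. Condition S bounds its supremum norm by $\sqrt\tau$. Thus $\sum_{j\in J}\phi_j^2\le\tau$, and in particular $|J|\le L^2\lambda^{-\beta}$. A unit vector $h$ orthogonal to $(\chi_j)_{j\in J}$ has $\|Th\|\le\sqrt\lambda$, so $\|Th\|_\infty^2\le L^2\lambda^{1-\beta}$. The other two bounds follow from $T^*$.

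Let $\lambda'=(\lambda/L^2)^{1/(1-\beta)}$. Split $R=R'+R''$, where $R''$ contains the terms with $\sigma_j^2\le\lambda'$. The same argument shows that $\|R''(x,\cdot)\|^2\le\lambda$ and that $R'$ has rank at most $L^2\lambda'^{-\beta}\le q:=m^{1+1/(1-\beta)}$.

We apply the Chernoff inequality five times. In each case the normalized summands have norm at most $3\tau/m$ and dimension at most $q$. Each failure probability is thus at most $qm^{-\kappa/24}=m^{-1/\beta}$. By (4.1), the first three applications give
$$\hat\Sigma:=\frac1m\sum_i\Phi(x_i)\Phi(x_i)^\top\succeq\frac I2,\qquad \sum_iR'(x_i,\cdot)\otimes R'(x_i,\cdot)\preceq2m\lambda I, \tag{4.2}$$
$$\sum_i\int R(x_i,y)^2X(y)X(y)^\top\pi(y)dy\preceq2m\lambda\tau I. \tag{4.3}$$
Write $R_a=\sum_ia_iR(x_i,\cdot)$. From (4.2) and the bound on $R''$,
$$\|R_a\|^2\le(\sqrt2+1)^2m\lambda|a|^2\le6m\lambda|a|^2\qquad\text{for all }a\in R^m. \tag{4.4}$$

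Let $Y=\{y:\sum_iR(x_i,y)^2\le8m\lambda\tau\}$. By (4.3), $\int_YXX^\top\pi\,dy\succeq3I/4$. Given the $x_i$, apply the inequality to the outer products of the vectors $1_Y(y_j)X(y_j)$, and then of the vectors $1_Y(y_j)(R(x_i,y_j))_{i\le m}$. Using (4.4) for the second, we obtain
$$\frac1m\sum_{y_j\in Y}X(y_j)X(y_j)^\top\succeq\frac38I,\qquad \frac1m\sum_{y_j\in Y}R_a(y_j)^2\le24\lambda\quad\text{for all }a\in\mathcal A. \tag{4.5}$$

Let $\bar D_a$ and $S^2(a)$ be the sample mean and variance, with divisor $m$, of the values $D_a(y_j)$. Write $D_a-\bar D_a=w^\top X+R_a$. By (4.5), $\frac38|w|^2\le2S^2(a)+48\lambda$. Hence
$$\|D_a\|^2\le|w|^2+\|R_a\|^2\le\tfrac{16}3S^2(a)+140\lambda\qquad\text{for all }a\in\mathcal A. \tag{4.6}$$

It remains to exhibit good weights. Let $e_0=(1,0,\dots,0)^\top$ and $a_i^*=m^{-1}e_0^\top\hat\Sigma^{-1}\Phi(x_i)$. Then $\sum_ia_i^*\Phi(x_i)=e_0$ and $|a^*|^2=m^{-1}e_0^\top\hat\Sigma^{-1}e_0\le2/m$. So $a^*\in\mathcal A$ and $D_{a^*}=R_{a^*}$. Since $a^*$ depends only on the $x_i$, (4.4) gives $E\{S^2(a^*)\mid x_1,\dots,x_m\}\le12\lambda$ whenever (4.2) holds.

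Now use $S^2(\hat a)\le S^2(a^*)$ in (4.6), and add the contribution of the five failure events:
$$E\|D_{\hat a}\|^2\le204\lambda+10L^2m^{-1/\beta}\le214\lambda.\qquad\square$$

Under Condition E the singular functions may concentrate on small sets, which a small sample would miss. We therefore start from a large sample and reduce its mixture to a few components, searching at each stage for a point where the reduction fails.

Let $J=\lceil C_1(\log n)^{1/\nu}\rceil$, where $C_1=C_1(\nu,L)\ge1$ is large enough that $\sum_{j>J}\sigma_j^2\le n^{-18}$. Put $t^*=100(J+1)$.

**Algorithm: REDUCE**

**Step 1** Let $s$ and $s'$ be independent averages of $M(x,y)$, each over $n$ independent pairs from $\pi\times\pi$. Draw $x_1,\dots,x_n$ from $\pi$, and set $a^0=(1/n,\dots,1/n)$. Start with no stored points.

**Step 2** For $t=1,\dots,t^*$:

(i) Choose a probability vector $a^t$ with at most $t$ nonzero entries such that $M_{a^t}=M_{a^0}$ at all stored points. It exists by Carathéodory's theorem.

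(ii) Make $n$ independent trials. In each, draw $y$ from $(\pi+K_{a^t})/2$ and accept it with probability $\{M_{a^t}(y)-s\}^2/\{M_{a^t}(y)+s\}^2$, where $0/0=0$.

(iii) Store the first accepted point $y$, if there is one, and evaluate $M(x_i,y)$ for all $i$.

**Step 3** Let $\hat a$ be an $a^t$ with the fewest acceptances. Draw fresh independent points $y_j\sim\pi$ and $z_j\sim K_{\hat a}$, and return
$$V=\frac1n\sum_{j=1}^n\min\{M_{\hat a}(y_j),s\}+\frac{s'}n\sum_{j=1}^n\Big(1-\frac s{M_{\hat a}(z_j)}\Big)_+ .$$

**Lemma 4.2.** *Under Condition E and for $n\ge C$, Algorithm REDUCE uses at most $Cn(\log n)^{2/\nu}$ operations, $EV=1/c$, and $\mathrm{Var}(cV)\le Cn^{-2}\log n$.*

**Proof.** Each round costs $O(nt^*)$, which gives the count. By scale equivariance we may take $c=1$. We assume $n\ge32$ and $t^*\le n$. Put
$$h(a)=\int(\sqrt{M_a}-\sqrt s)^2\pi\,dy,\qquad h_0=h(a^0).$$
Since $E(s-1)^2=E\|D_{a^0}\|^2=H/n$, we have $Eh_0\le4H/n$.

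*Reduction to a bound on $h(\hat a)$.* Condition on $s$ and $f=M_{\hat a}$. The mean of $V$ is $\int\{\min(f,s)+(f-s)_+\}\pi\,dy=1$. Its variance is at most
$$\frac1n\int\Big\{(s-f)_+^2+(1+2H)\frac{(f-s)_+^2}f\Big\}\pi\,dy .$$
This is at most $Ch(\hat a)/n$ when $s\le3/2$, and it is always at most $(s^2+1+2H)/n$. Also $E(s^21_{\mathcal B})\le2H/n+2P(\mathcal B)$ for any event $\mathcal B$. It thus suffices to show that, except with probability $C/n$,
$$|s-1|\le\tfrac12\qquad\text{and}\qquad h(\hat a)\le C(h_0+n^{-1}\log n). \tag{4.7}$$
The first inequality follows from Chebyshev's inequality, and we assume it from now on.

*Few stored points are informative.* Call the point $y$ stored in round $t$ *informative* if $|M_{a^t}(y)-M_{a^0}(y)|>1/n$. We bound their number by the determinant argument used for the eluder dimension of linear classes (Russo and Van Roy (2013)).

Write $M(x,y)=u(x)^\top v(y)+R(x,y)$, with $u=(1,\phi_1,\dots,\phi_J)$ and $v=(1,\sigma_1\chi_1,\dots,\sigma_J\chi_J)$, padded with zeros if the rank is less than $J$. Let
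$$B=\{y:|v(y)|>n^6\ \text{ or }\ \max_i|R(x_i,y)|>n^{-3}\}.$$
Markov's inequality gives $E\pi(B)\le2n^{-11}$. It also shows that, except with probability $C/n$,
$$\pi(B)\le n^{-10},\qquad\max_i|u(x_i)|\le n^2,\qquad\max_i\|M(x_i,\cdot)\|\le n .$$
By the Cauchy–Schwarz inequality, each trial then falls in $B$ with probability at most $n^{-4}$. There are at most $n^2$ trials, so we may assume that none falls in $B$.

Let $w_t=\sum_i(a_i^t-a_i^0)u(x_i)$ and $\Gamma_t=n^{-8}I+\sum v(y)v(y)^\top$, where the last sum runs over points stored before round $t$. At those points $|w_t^\top v(y)|\le2n^{-3}$, by Step 2(i). As $|w_t|\le2n^2$, we obtain $w_t^\top\Gamma_tw_t\le8n^{-4}$. An informative point has $|w_t^\top v(y)|\ge1/(2n)$, and therefore
$$v(y)^\top\Gamma_t^{-1}v(y)\ge n^2/32\ge n .$$
Storing it multiplies the determinant by at least $n$, and no stored point decreases the determinant. All eigenvalues stay in $[n^{-8},n^{14}]$. Hence there are at most $22(J+1)<t^*/4$ informative points.

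*Some round is accurate.* With $f=M_{a^t}$, the accepted points of one trial have the following subprobability density with respect to $\pi$:
$$\frac{(1+f)(f-s)^2}{2(f+s)^2}\in\Big[\tfrac13(\sqrt f-\sqrt s)^2,\ 2(\sqrt f-\sqrt s)^2\Big].$$
So the acceptance probability $\Delta_t$ lies in $[h(a^t)/3,\,2h(a^t)]$. Where $|f-M_{a^0}|\le1/n$, we have $(\sqrt f-\sqrt s)^2\le2(\sqrt{M_{a^0}}-\sqrt s)^2+2/n$. A trial is therefore accepted at such a point with probability at most $4(h_0+1/n)$.

Call a round *poor* if $\Delta_t>16(h_0+1/n)$. Given the past, a poor round stores an informative point with probability at least $\frac34(1-e^{-16})>\frac12$. By the Azuma–Hoeffding inequality, the probability that all rounds are poor while fewer than $t^*/4$ points are informative is at most $e^{-t^*/8}\le1/n$. Thus $\min_t\Delta_t\le16(h_0+1/n)$, except with probability $C/n$.

Finally, the number of acceptances in round $t$ is conditionally binomial. By Chernoff's bound it lies between $n\Delta_t/2-2\log n$ and $2n\Delta_t+2\log n$ for all $t$, except with probability $2t^*/n^2$. The selected round then has acceptance probability at most $4\min_t\Delta_t+8n^{-1}\log n$. This proves (4.7). $\square$

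**Theorem 4.1.** *Let $k\ge1$, $d\ge2$, $N\ge6$ and $0\le A\le1$, and put $\ell=\log\{2+\min(N,1/A)\}$. Under either condition, there is an unbiased estimator using at most $N$ operations such that, throughout the class,*
$$RE^2(\hat r)\le C\,\ell^{\,\varkappa}\Big(\frac{A^{1-1/\gamma}}N+\frac1{N^\gamma}\Big),$$
*where $\varkappa=1+4/\nu$ under Condition E and $\varkappa=1/\beta$ under Condition S. Hence $\mathcal R(N,A)$ equals (1.1) within a factor $C\ell^{\varkappa}$.*

**Proof.** For each integer $b\ge4$ there is an unbiased estimator of $1/c(\theta)$ with cost at most $b$ and relative variance $v\le Cb^{-\gamma}(\log b)^\varkappa$. For large $b$ this follows from Lemma 4.1 or 4.2. For bounded $b$, use a single value $M(x,y)$.

Put $b_*=\min(N,A^{-1/\gamma})$, $b=\max(4,\lfloor b_*\rfloor-2)$ and $n=\lfloor N/(b+2)\rfloor\ge1$. Since $A\le b_*^{-\gamma}$, (2.3) gives
$$RE^2(\hat r)\le(A+2v)/n\le C\ell^\varkappa b_*^{1-\gamma}/N .$$
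This is the stated bound, and the last assertion follows from Theorem 3.1. $\square$

## 5. Examples

The following families show that the conditions cover familiar conditional densities. Theorem 4.1 applies to each of them. Theorem 3.1 concerns the whole class, so a method designed for one family may do better on that family.

### 5.1. Normal and normal-copula conditionals

Suppose $\pi_2(\cdot|\theta)$ is a nonsingular normal density. Consecutive stationary sweeps are then jointly normal, with canonical correlations $\rho_1,\dots,\rho_d<1$. By Mehler's formula, the singular values of $T$ are the products $\prod_i\rho_i^{n_i}$ over nonzero multi-indices.

If $\rho_i\le\rho<1$ for all $i$ and $\theta$, counting multi-indices gives $\sigma_j\le\rho^{j^{1/d}-1}$. So Condition E holds with $\nu=1/d$. One-to-one transformations of the individual coordinates do not change the singular values. The same conclusion thus holds for normal copulas with arbitrary unknown marginal densities.

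### 5.2. Smooth interactions with rough univariate factors

Let $p_2(\theta,\psi)\propto\exp\{F(\psi)\}\prod_ju_j(\psi_j)$ on $[0,1]^d$, where the $u_j$ are probability densities. Both $F$ and the $u_j$ may depend on $\theta$, with all bounds below uniform in $\theta$. The factors $u_j(y_j)$ cancel in (2.1), leaving
$$1+D(x,y)=\Big(\int e^F\prod_ju_j\Big)\,e^{-F(y)}\prod_{j=1}^d\frac{e^{F(y_{\le j},\,x_{>j})}}{\int e^{F(y_{<j},\,t,\,x_{>j})}u_j(t)\,dt}.$$

Suppose $F$ is bounded in $C^s$ for an integer $s\ge1$, and the $u_j$ are bounded below. Then $T$ and $T^*$ map $L^2(\pi)$ boundedly into $C^s$. The Gagliardo–Nirenberg inequality on the cube bounds $\|g\|_\infty$ by a multiple of $\|g\|_2^{1-\beta}\|g\|_{C^s}^\beta$, with $\beta=d/(2s+d)$. This gives Condition S.

Suppose instead that $F$ has a bounded holomorphic extension to a fixed complex neighbourhood of the cube, and let the $u_j$ be arbitrary. On a smaller neighbourhood $|\mathrm{Im}\,F|\le\pi/3$, so the denominators stay away from zero. Polynomials of degree less than $l$ in each coordinate of $x$ then approximate $D$ uniformly, with error exponentially small in $l$. These approximants have rank at most $l^d$, so Condition E holds with $\nu=1/d$.

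## 6. Conclusions

We have determined, up to logarithmic factors, how far the Gibbs-kernel implementation of Chen and Shao (1997) can be improved over two classes of problems with $A\le1$. Under stretched-exponential spectral decay and for $N\ge A^{-1/2}$, the best attainable value of $N\cdot RE^2$ is of order $\sqrt A$. Equal weighting gives order one, and a known conditional density gives order $A$. Under Condition S, every exponent of $A$ strictly between zero and one occurs as $\beta$ varies.

Three questions remain open. We do not know whether the logarithmic factors are needed. We have not extended the upper bounds to dependent draws. Finally, if one assumes only $\sigma_j\le j^{-\alpha}$ with $\alpha>1/2$, Lemmas 3.2 and 3.3 with $\beta=1/(2\alpha)$ give the lower bound (1.1) with $\gamma=\min(\alpha+1/2,\,2)$, but we have not proved a matching upper bound for that class.
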